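\documentclass[11pt]{amsart}
\usepackage{amssymb,mathtools,enumerate}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}

\begin{document}
\title[The sharp triangle inequality for TOT]{The sharp triangle inequality for tensor optimal transport between sets of measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tensor optimal transport has been proposed as a distance between two $l$-tuples of discrete measures. We show that it can violate the triangle inequality, and we find what replaces that inequality. For the Euclidean cost, the $\alpha$-th power of the optimal value is a distance for all $l$ and all supports if and only if $0<\alpha\le\log_6 4$. The value itself satisfies the triangle inequality up to the optimal factor $\sqrt{3/2}$. For the $\ell_s$ cost the optimal exponent is $s/\log_2\binom{2s}{s}$. We also characterize the cost tensors for which no correction is needed. For fixed $l$ they can be recognized in polynomial time.
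\end{abstract}

\keywords{Tensor optimal transport, distance between sets of measures, triangle inequality, gluing lemma, decreasing rearrangement}
\maketitle

\section{Introduction}
Let $X$ and $Y$ be random variables with values in $[n]=\{1,\ldots,n\}$. Their distributions $\bp,\bq$ lie in the simplex $\Pi^n$ of probability vectors. Let $\Delta$ be a distance matrix, that is, the matrix of a metric on $[n]$. The minimum of $\E\,\Delta(X,Y)$ over all joint distributions with marginals $\bp,\bq$ is a distance on $\Pi^n$. The triangle inequality comes from the Gluing Lemma \cite{Vil09}: two joint distributions with a common marginal are projections of one joint distribution of three variables.

Friedland \cite{Fri} extended this construction to tuples $P=(\bp_1,\ldots,\bp_l)$ and $Q=(\bq_1,\ldots,\bq_l)$ in $(\Pi^n)^l$, which we regard as $n\times l$ matrices. A \emph{plan} for $(P,Q)$ is a pair of random vectors $X,Y\in[n]^l$ with $X_j\sim\bp_j$ and $Y_j\sim\bq_j$ for all $j$. Its joint distribution is a tensor with $2l$ modes. Given a cost tensor $\cC=[c(\x,\y)]$, where $\x,\y\in[n]^l$, the tensor optimal transport problem (TOT) is
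\[
\tau(P,Q)=\min\{\E\,c(X,Y):\ (X,Y)\text{ is a plan for }(P,Q)\}.
\]
One calls $\cC$ a \emph{distance tensor} if $c$ is a metric on $[n]^l$. The basic examples are the product costs
\begin{equation}\label{prod}
c_s(\x,\y)=\big\|\big(\Delta(x_1,y_1),\ldots,\Delta(x_l,y_l)\big)\big\|_s,\qquad s\in[1,\infty],
\end{equation}
whose TOT values we denote by $\tau_s$. For $\Delta(i,k)=|i-k|$ and $s=2$ this is the Euclidean cost on the grid.

Lemma 2.1 of \cite{Fri} asserts that $\tau$ is a distance for every distance tensor. Its proof glues an optimal plan for $(P,Q)$ to an optimal plan for $(Q,R)$. However, these plans share only the one-dimensional marginals of the middle vector, and need not share its joint distribution. The assertion turns out to be false, even for the Euclidean cost on $[3]^2$. (The algorithms of \cite{Fri} do not use it.)

One can still glue along each coordinate separately, at the price of obtaining $l$ different joint distributions. We ask how much of the triangle inequality survives. Put
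\[
K_s=\frac12\binom{2s}{s}^{1/s},\qquad \alpha_s=\frac{s}{\log_2\binom{2s}{s}},\qquad\text{where }\binom{2s}{s}=\frac{\Gamma(2s+1)}{\Gamma(s+1)^2},
\]
and $K_\infty=2$, $\alpha_\infty=1/2$. Our main result is that for all $n$, $l$ and $\Delta$,
\begin{align*}
\tau_s(P,R)^{\alpha_s}&\le\tau_s(P,Q)^{\alpha_s}+\tau_s(Q,R)^{\alpha_s},\\
\tau_s(P,R)&\le K_s\big(\tau_s(P,Q)+\tau_s(Q,R)\big),
\end{align*}
and that neither $\alpha_s$ nor $K_s$ can be improved. In particular $\sqrt{\tau_s}$ is always a distance. For the Euclidean cost $\alpha_2=\log_64\approx0.774$ and $K_2=\sqrt{3/2}$. Optimality is understood over all $n$ and $l$; we do not determine the best constants for a fixed $l$.

We know of no earlier study of this question. Triangle inequalities have been investigated for other extensions of optimal transport: a generalized inequality for a function of many measures in \cite{MSB}, and transport of vector-valued measures with exchange of mass between components in \cite{Bac}. Mismatched decompositions of the middle object also occur in separable quantum transport \cite{Mil}. Our rearrangement estimates are related to the quasi-triangle inequality in the Lorentz spaces $L^{p,s}$, where the best constant for arbitrarily many summands and $1<p<s$ was found in \cite{BKS}. For integer $s$ the number $\log_2\binom{2s}{s}$ is also the sharp exponent for additive energies on the discrete cube \cite{KT,DGIM,Kov}. The inequality needed here is a different one, but as in \cite{Kov} we prove it by means of a differential equation.

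\subsection{Summary of the paper}
Section \ref{sec:dist} treats arbitrary distance tensors. An example shows that no relaxed triangle inequality holds uniformly in this class. Theorem \ref{criterion} says that $\tau$ is a distance exactly when it satisfies a Kantorovich--Rubinstein formula, and that it suffices to check this formula on marginals with denominators at most $\max(2,l-1)$.

Section \ref{sec:prod} treats product costs and contains the main result, Theorem \ref{main}. There we also show that $\tau_s$ itself is a distance for all $l$ exactly when the entrywise power $\Delta^s$ is a distance matrix, and we pass to unordered sets of measures. Appendix \ref{app} proves the one-variable inequality that gives the exponent $\alpha_s$.

\section{Distance tensors}\label{sec:dist}
Throughout the paper $n,l\ge2$. In this section $\cC$ is a distance tensor, with smallest and largest positive entries $c_{\min}$ and $c_{\max}$. Then $\tau$ is symmetric and vanishes exactly when $P=Q$, so only the triangle inequality is at issue. For $\x\in[n]^l$ let $E(\x)=(\e_{x_1},\ldots,\e_{x_l})$ be the corresponding tuple of point masses. Thus $\tau(E(\x),E(\y))=c(\x,\y)$.

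\subsection{Failure of the triangle inequality}
Let $n=l=2$ and $0<\varepsilon<1$. Put $c(11,22)=c(12,21)=\varepsilon$, and let all other distances between distinct points be $1$. This is a metric. Take
\[
P=E(11),\quad R=E(12),\quad Q=\tfrac12\big(E(11)+E(22)\big)=\tfrac12\big(E(12)+E(21)\big).
\]
The two decompositions of $Q$ give $\tau(P,Q)\le\varepsilon/2$ and $\tau(Q,R)\le\varepsilon/2$, while $\tau(P,R)=1$. Hence no fixed power and no fixed multiplicative constant restores the triangle inequality for all distance tensors.

\subsection{A norm attached to the cost tensor}
Let $V$ be a real $n\times l$ matrix with zero column sums. An \emph{arc} is a pair $(\x,\y)$ with $\x\neq\y$. A \emph{flow} for $V$ is a nonnegative function $\lambda$ on arcs such that
\[
\sum\lambda(\x,\y)\big(E(\x)-E(\y)\big)=V.
\]
Its \emph{cost} is $\sum\lambda c$ and its \emph{mass} is $\sum\lambda$. Its \emph{length} is $\sum\lambda(\x,\y)\,|\{j:x_j\ne y_j\}|$. The minimal cost $\|V\|_\cC$ of a flow for $V$ is a norm in $V$. Linear programming duality gives the Kantorovich--Rubinstein formula
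\[
\|P-Q\|_\cC=\max\sum_{j=1}^l\langle f_j,\bp_j-\bq_j\rangle,
\]
where the maximum is over those $f_1,\ldots,f_l\in\R^n$ for which $\x\mapsto\sum_jf_j(x_j)$ is $1$-Lipschitz with respect to $c$.

\begin{lemma}\label{local}
The inequality $\|P-Q\|_\cC\le\tau(P,Q)$ holds. It is an equality if every entry of $P$ is at least $\|P-Q\|_\cC/c_{\min}$.
\end{lemma}
\begin{proof}
The off-diagonal part of the distribution of a plan is a flow for $P-Q$. This gives the inequality. An optimal flow $\lambda$ has mass $m\le\|P-Q\|_\cC/c_{\min}$. Under the stated condition the matrix
\[
S=P-\sum\lambda(\x,\y)E(\x)=Q-\sum\lambda(\x,\y)E(\y)
\]
is therefore nonnegative, and its column sums are $1-m$. Write $S=\sum\mu(\z)E(\z)$ with $\mu\ge0$. Adding the mass $\mu(\z)$ at each pair $(\z,\z)$ turns $\lambda$ into a plan of the same cost.
\end{proof}

Let $J$ be the tuple of uniform distributions, and put $P_\varepsilon=(1-\varepsilon)P+\varepsilon J$. Since $\|P-Q\|_\cC\le c_{\max}$, the lemma shows that one TOT problem with smoothed marginals always produces a distance:
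\[
\|P-Q\|_\cC=\varepsilon^{-1}\tau(P_\varepsilon,Q_\varepsilon)\qquad\text{for }0<\varepsilon\le\frac{c_{\min}}{c_{\min}+nc_{\max}}.
\]

\subsection{The tensors that give a distance}
\begin{theorem}\label{criterion}
For a distance tensor $\cC$ the following are equivalent.
\begin{enumerate}[\upshape(a)]
\item $\tau$ is a distance on $(\Pi^n)^l$.
\item $\tau(P,Q)=\|P-Q\|_\cC$ for all $P,Q$.
\item The equality in {\upshape(b)} holds whenever $kP$ and $kQ$ are integer matrices for some positive integer $k\le\max(2,l-1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Clearly (b) implies (a) and (c).

\noindent(a)$\Rightarrow$(b). Divide the segment from $P_\varepsilon$ to $Q_\varepsilon$ into pieces so short that Lemma \ref{local} gives equality on each of them. The triangle inequality yields $\tau(P_\varepsilon,Q_\varepsilon)\le\|P_\varepsilon-Q_\varepsilon\|_\cC$. Also $\tau(P,P_\varepsilon)\le\varepsilon c_{\max}$, and likewise for $Q$. Thus $\tau(P,Q)\le2\varepsilon c_{\max}+\|P-Q\|_\cC$. Let $\varepsilon\to0$.

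\noindent(c)$\Rightarrow$(b). Let $W=W_+-W_-$ be an integer matrix with zero column sums, split into its positive and negative parts. Let $m_j$ be the sum of column $j$ of $W_+$. Suppose that $1\le k\le\max(2,l-1)$ and $m_j\le k$ for all $j$. Choose a nonnegative integer matrix $S$ with column sums $k-m_j$. Apply (c) to $(W_++S)/k$ and $(W_-+S)/k$, and multiply an optimal plan by $k$. We obtain:
\begin{equation}\label{smallmass}
W\text{ has an optimal flow of mass at most }k.
\end{equation}
For $k=2$ this flow can be taken to have length $\sum_jm_j$. Indeed, let column $j$ of $S$ be $2\e_1$ if $m_j=0$, and column $j$ of $W_+$ if $m_j=1$. Then $\bbP(X_j\ne Y_j)=m_j/2$ for every plan and every $j$.

Now fix $P\ne Q$. Among the optimal flows for $P-Q$ take those of least mass, and among these take a flow $\lambda$ of least length.

We claim that there is $j_0$ such that $x_{j_0}\ne y_{j_0}$ for every arc in the support of $\lambda$. Otherwise we can choose $r$ distinct arcs in the support, with $2\le r\le l$, such that each coordinate is left unchanged by at least one of them. Let $W$ be the sum of their matrices $E(\x)-E(\y)$. Then $m_j\le r-1$ for all $j$. Subtract a small $\eta>0$ from $\lambda$ on these $r$ arcs, and add $\eta$ times the flow \eqref{smallmass} with $k=r-1$. The cost does not increase and the mass decreases, a contradiction.

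Next, the support contains no two arcs $(\x,\y)$ and $(\x',\y')$ with $x_j\ne y_j=x_j'\ne y_j'$ for some $j$. Otherwise make the same exchange for these two arcs, with $k=2$. Neither cost nor mass increases. The length decreases, because each $m_i$ is at most the number of the two arcs that change coordinate $i$, and $m_j\le1$.

It follows that in coordinate $j$ no point both sends and receives mass. So the arcs with $x_j\ne y_j$ carry exactly $(\bp_j-\bq_j)_+$ to $(\bp_j-\bq_j)_-$. Taking $j=j_0$ shows that $\lambda$ has mass at most $1$. Put the missing mass on one diagonal pair, and let $(X,Y)$ have the resulting distribution. The event $X_j=Y_j$ has probability $\|\bp_j\wedge\bq_j\|_1$, where $\wedge$ is the entrywise minimum. On this event replace the common value by an independent sample from the normalization of $\bp_j\wedge\bq_j$. Doing so for each $j$ produces a plan for $(P,Q)$ and leaves $E(X)-E(Y)$ unchanged. By (c) with $k=1$ we have $c(\x,\y)=\|E(\x)-E(\y)\|_\cC$. Hence the plan has cost $\|P-Q\|_\cC$.
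\end{proof}

For each $k$ in (c) there are at most $n^{2lk}$ pairs to check, and each check consists of two linear programs. This proves:

\begin{corollary}
For fixed $l$, one can decide in polynomial time whether a rational distance tensor gives a distance on $(\Pi^n)^l$.
\end{corollary}

We record one necessary condition. Let $i,k,m\in[n]$ and $\x,\y\in[n]^{l-1}$. The tuples $P=E(i,\x)$ and $Q=\frac12(E(i,\y)+E(m,\y))$ admit only one plan, and
\[
2(P-Q)=\big(E(i,\x)-E(k,\y)\big)+\big(E(k,\x)-E(m,\y)\big).
\]
If $\tau$ is a distance, Theorem \ref{criterion} therefore gives
\begin{equation}\label{necessary}
c((i,\x),(i,\y))+c((i,\x),(m,\y))\le c((i,\x),(k,\y))+c((k,\x),(m,\y)).
\end{equation}
The Euclidean cost on $[3]^2$ violates this condition, since $1+\sqrt5>2\sqrt2$.

\section{Product costs}\label{sec:prod}
We now consider the costs \eqref{prod}. The formula
\[
\binom{2s}{s}=\frac1\pi\int_0^\pi(4\cos^2x)^s\,dx
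\]
shows that $2K_s=2^{1/\alpha_s}$ increases strictly from $2$ to $4$ as $s$ goes from $1$ to $\infty$. In particular $\alpha_s$ is continuous on $[1,\infty]$, and $1/2<\alpha_s<1$ for $1<s<\infty$.

For a bounded random variable $U\ge0$ let $U^*(u)=\min\{v\ge0:\bbP(U>v)\le u\}$, $u\in(0,1)$, be its decreasing rearrangement. We use the Hardy--Littlewood inequality \cite[Chapter 2]{BS} in the following form. If $U,V\geq 0$ are bounded and $\varphi:\R_+\to\R_+$ is nonincreasing, then
\begin{equation}\label{HL}
\E[U\varphi(V)]\ge\int_0^1U^*(u)\,\varphi(V^*(u))\,du.
\end{equation}

\subsection{Gluing one coordinate at a time}\label{sub:glue}
In this subsection $1<s<\infty$, and $P,Q,R\in(\Pi^n)^l$ satisfy $P\ne Q$ and $Q\ne R$. Let $(X,Y)$ and $(Y',Z)$ be optimal plans for $(P,Q)$ and $(Q,R)$. Put
\[
F=c_s(X,Y),\quad G=c_s(Y',Z),\quad a=\E F=\tau_s(P,Q),\quad b=\E G=\tau_s(Q,R).
\]
For each $j$ the variables $Y_j$ and $Y_j'$ have the same distribution. Glue the two entire plans along this one variable. This gives a distribution $\bbP_j$ of $(X,Y,Y',Z)$, with expectation $\E_j$, under which both plans keep their distributions and $Y_j=Y_j'$. Put
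\[
A_j=\Delta(X_j,Y_j),\qquad B_j=\Delta(Y_j',Z_j),\qquad T_j=\Delta(X_j,Z_j).
\]
Then $T_j\le A_j+B_j$ holds $\bbP_j$-almost surely. With the convention $0/0=0$,
\begin{equation}\label{sums}
\sum_{j=1}^l\E_j\frac{A_j^s}{F^{s-1}}=a,\qquad\sum_{j=1}^l\E_j\frac{B_j^s}{G^{s-1}}=b.
\end{equation}
Indeed, the first expectations involve only $(X,Y)$, whose distribution does not depend on $j$, and $\sum_jA_j^s=F^s$. The second identity is proved in the same way.

The next lemma assembles the $l$ gluings into one plan.

\begin{lemma}\label{glue}
For all $\beta,\gamma>0$,
\[
\sum_{j=1}^l\E_j\frac{T_j^s}{\max(\beta F,\gamma G)^{s-1}}\ge\frac{\tau_s(P,R)^s}{(\beta a+\gamma b)^{s-1}}.
\]
\end{lemma}
\begin{proof}
Let $M=\max(\beta F,\gamma G)$. Define
\[
\Lambda(v)=\bbP(\beta F>v)+\bbP(\gamma G>v),\qquad m(u)=\min\{v\ge0:\Lambda(v)\le u\}.
\]
These functions do not depend on $j$, and
\[
\int_0^1m(u)\,du\le\int_0^\infty\Lambda(v)\,dv=\beta a+\gamma b.
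\]
By the union bound $\bbP_j(M>v)\le\Lambda(v)$. Hence the rearrangement of $M$ under each $\bbP_j$ is at most $m$. Let $T_j^*$ be the rearrangement of $T_j$ under $\bbP_j$, and put $H=(\sum_j(T_j^*)^s)^{1/s}$. For $\eta>0$, inequality \eqref{HL} and H\"older's inequality give
\[
\sum_j\E_j\frac{T_j^s}{M^{s-1}}\ge\sum_j\E_j\frac{T_j^s}{(M+\eta)^{s-1}}\ge\int_0^1\frac{H^s}{(m+\eta)^{s-1}}\ge\frac{\big(\int_0^1H\big)^s}{(\beta a+\gamma b+\eta)^{s-1}}.
\]
Realize the $\bbP_j$-distribution of $(X_j,Z_j)$ by a step function on $(0,1)$, listing its values in decreasing order of $T_j$. Doing this on the same interval for all $j$ gives a plan for $(P,R)$ of cost $\int_0^1H$. Thus $\int_0^1H\ge\tau_s(P,R)$. Let $\eta\to0$.
\end{proof}

For $t>0$, $\theta\in[0,1]$ and finite $s\geq1$ define
\begin{equation}\label{defg}
\phi_t(\theta)=\frac{t(1-\theta)}{t(1-\theta)+\theta},\qquad g(t)=s\int_0^1\theta^{s-1}\phi_t(\theta)^s\,d\theta.
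\end{equation}
Note that $\phi_{1/t}(1-\theta)=1-\phi_t(\theta)$. The function $g$ is continuous and increases strictly from $0$ to $1$ on $(0,\infty)$. The Beta integral gives $g(1)=\binom{2s}{s}^{-1}$.

\begin{theorem}\label{family}
Let $1<s<\infty$, $P\neq Q$ and $Q\neq R$. For every $t>0$,
\[
\big(t^{1-s}g(t)+g(1/t)\big)\,\tau_s(P,R)^s\le t^{1-s}\tau_s(P,Q)^s+\tau_s(Q,R)^s.
\]
\end{theorem}
\begin{proof}
Put $\hat F=tF/a$ and $\hat G=G/b$, and consider
\[
I=\sum_{j=1}^l\E_j\frac{T_j^s}{(\hat F+\hat G)^{s-1}}.
\]
By the convexity of $x\mapsto x^s$,
\[
\frac{(A_j+B_j)^s}{(\hat F+\hat G)^{s-1}}\le\frac{A_j^s}{\hat F^{s-1}}+\frac{B_j^s}{\hat G^{s-1}}.
\]
This remains true when $F$ or $G$ vanishes, since $A_j\le F$ and $B_j\le G$. Hence \eqref{sums} yields $I\le t^{1-s}a^s+b^s$.

For a lower bound we use the identity
\[
(x+y)^{1-s}=s\int_0^1\max\Big(\frac x\theta,\frac y{1-\theta}\Big)^{1-s}d\theta,\qquad x,y\ge0,\ x+y>0,
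\]
which follows by splitting the integral at $\theta=x/(x+y)$. Apply Lemma \ref{glue} with $\beta=t/(a\theta)$ and $\gamma=1/(b(1-\theta))$, and integrate in $\theta$. We get
\[
I\ge\tau_s(P,R)^s\cdot s\int_0^1N^{1-s}\,d\theta,\qquad N=\frac t\theta+\frac1{1-\theta}.
\]
Since $\phi_t=t/(\theta N)$ and $1-\phi_t=1/((1-\theta)N)$, we have
\[
t^{1-s}g(t)=s\int_0^1\frac t\theta\,N^{-s}\,d\theta,\qquad g(1/t)=s\int_0^1\frac1{1-\theta}\,N^{-s}\,d\theta.
\]
The sum of these two quantities is $s\int_0^1N^{1-s}d\theta$.
\end{proof}

\subsection{Extremal triples}
Each inequality of Theorem \ref{family} is asymptotically attained by measures on the line. The construction assigns one scale to each coordinate.

\begin{lemma}\label{extremal}
Let $1\le s<\infty$ and $t>0$. For each $l$ there are $n$ and $P,Q,R\in(\Pi^n)^l$ such that, for $\Delta(i,k)=|i-k|$,
\[
\limsup_{l\to\infty}\frac{\tau_s(P,Q)}{\tau_s(P,R)}\le g(t)^{1/s},\qquad\limsup_{l\to\infty}\frac{\tau_s(Q,R)}{\tau_s(P,R)}\le g(1/t)^{1/s}.
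\]
For $s=\infty$ the same holds with both bounds equal to $1/4$.
\end{lemma}
\begin{proof}
We may use finitely supported measures on $\R$. Indeed, moving each atom by at most $\eta$ changes $\tau_s$ by at most $2l\eta$. So the atoms can be made rational, and a dilation and a translation then put them in some $[n]$.

Let $s<\infty$ and $h_j=j^{-1-1/s}$. Each of $\bp_j,\bq_j,\br_j$ has $l$ atoms of mass $1/l$, indexed by $k\in[l]$. For $k>j$ all three atoms are at $3k$. For $k\le j$ they are, respectively, at
\[
3k,\qquad3k+h_j\,\phi_t\Big(\frac{k-1/2}{j}\Big),\qquad3k+h_j.
\]

Choose $k$ uniformly in $[l]$ and use the $k$-th atom of $\bp_j$ and $\bq_j$ for every $j$. This plan gives
\[
l\,\tau_s(P,Q)\le\sum_{k=1}^lF_k,\qquad F_k^s=\sum_{j=k}^\infty j^{-s-1}\phi_t\Big(\frac{k-1/2}{j}\Big)^s.
\]
As $k\to\infty$, the Riemann sum $k^sF_k^s$ converges to $\int_1^\infty x^{-s-1}\phi_t(1/x)^s\,dx=g(t)/s$. Therefore
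\begin{equation}\label{upper}
l\,\tau_s(P,Q)\le\big(g(t)^{1/s}+o(1)\big)s^{-1/s}\log l.
\end{equation}
For $(Q,R)$ use instead the atoms with index $j+1-k$ in each coordinate $j\ge k$, and those with index $k$ in the other coordinates. The displacement in coordinate $j\ge k$ is then $h_j\phi_{1/t}((k-1/2)/j)$. So \eqref{upper} holds for $\tau_s(Q,R)$ with $1/t$ in place of $t$.

We now bound $\tau_s(P,R)$ from below. Put $H_j=\|(h_j,\ldots,h_l)\|_s$ and $H_{l+1}=0$. For every $S\subset[l]$,
\begin{equation}\label{greedy}
\|(h_j)_{j\in S}\|_s\ge\sum_{j\in S}(H_j-H_{j+1}).
\end{equation}
To see this, add the elements of $S$ in decreasing order. By the concavity of $x^{1/s}$, adding $j$ raises the norm by at least $H_j-H_{j+1}$. (This is the greedy bound for a submodular function \cite{Edm}.) In any plan $(X,Z)$ for $(P,R)$ the event $X_j\le3j$ has probability $j/l$, and on this event $|X_j-Z_j|\ge h_j$. Apply \eqref{greedy} to $S=\{j:X_j\le3j\}$ and take expectations:
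\[
l\,\tau_s(P,R)\ge\sum_{j=1}^lj(H_j-H_{j+1})=\sum_{j=1}^lH_j.
\]
Since $sH_j^s\ge j^{-s}-(l+1)^{-s}\ge(1/j-1/(l+1))^s$, the last sum is at least $s^{-1/s}(\log l-1)$. Together with \eqref{upper} this proves the lemma for finite $s$.

For $s=\infty$ use the same construction with $t=1$ and $h_j=1/j$. Then \eqref{greedy} holds with $H_j=1/j$ for $j\le l$, so $l\,\tau_\infty(P,R)\ge\log l$. In the two plans above, the cost for a given $k$ is at most
\[
\max_{j\ge k}\frac1j\Big(1-\frac{k-1/2}j\Big)\le\frac1{4k-2}.\qedhere
\]
\end{proof}

\subsection{The optimal exponent and the optimal constant}
We can now prove the main result.

\begin{theorem}\label{main}
Let $s\in[1,\infty]$.
\begin{enumerate}[\upshape(a)]
\item For all $n$, $l$, $\Delta$ and $0<\alpha\le\alpha_s$, the function $\tau_s^\alpha$ is a distance on $(\Pi^n)^l$.
\item For all $n$, $l$, $\Delta$ and $P,Q,R\in(\Pi^n)^l$,
\[
\tau_s(P,R)\le K_s\big(\tau_s(P,Q)+\tau_s(Q,R)\big).
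\]
\item Statement {\upshape(a)} fails for every $\alpha>\alpha_s$, and {\upshape(b)} fails for every constant smaller than $K_s$, even if we allow only $\Delta(i,k)=|i-k|$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) It is enough to treat $\alpha=\alpha_s$. For fixed marginals $\tau_s$ is continuous in $s\in[1,\infty]$, so we may assume $1<s<\infty$. We may also assume that $a=\tau_s(P,Q)$ and $b=\tau_s(Q,R)$ are positive. The ratio $g(t)/g(1/t)$ takes every positive value. Hence there are $t,\kappa>0$ with
\[
a^s=\kappa^sg(t),\qquad b^s=\kappa^sg(1/t).
\]
Theorem \ref{family} gives $\tau_s(P,R)\le\kappa$. By Lemma \ref{onevar},
\[
a^\alpha+b^\alpha=\kappa^\alpha\big(g(t)^{\alpha/s}+g(1/t)^{\alpha/s}\big)\ge\kappa^\alpha\ge\tau_s(P,R)^\alpha.
\]

\noindent(b) Use (a) and the inequality $(a^\alpha+b^\alpha)^{1/\alpha}\le2^{1/\alpha-1}(a+b)$ with $\alpha=\alpha_s$.

\noindent(c) Apply Lemma \ref{extremal} with $t=1$. Both ratios there have upper limit at most $1/(2K_s)=2^{-1/\alpha_s}$. A valid exponent $\alpha$ must therefore satisfy $1\le2\cdot2^{-\alpha/\alpha_s}$, and a valid constant $K$ must satisfy $1\le K/K_s$.
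\end{proof}

\subsection{Ground metrics that need no correction}
Recall that $\Delta$ is an ultrametric if $\Delta(i,m)\le\max(\Delta(i,k),\Delta(k,m))$ for all $i,k,m$.

\begin{theorem}
Fix $\Delta$. For $1\le s<\infty$, the function $\tau_s$ is a distance for every $l$ if and only if $[\Delta(i,k)^s]$ is a distance matrix. For each $l\ge2$, the function $\tau_\infty$ is a distance if and only if $\Delta$ is an ultrametric.
\end{theorem}
\begin{proof}
The case $s=1$ follows from Theorem \ref{main}. Let $1<s<\infty$ and suppose that $[\Delta(i,k)^s]$ is a distance matrix. In the notation of Subsection \ref{sub:glue} we have $T_j^s\le A_j^s+B_j^s$ under $\bbP_j$. Lemma \ref{glue} with $\beta=\gamma=1$ and \eqref{sums} give
\[
\frac{\tau_s(P,R)^s}{(a+b)^{s-1}}\le\sum_j\E_j\Big(\frac{A_j^s}{F^{s-1}}+\frac{B_j^s}{G^{s-1}}\Big)=a+b.
\]
This is the triangle inequality. All positive powers of an ultrametric are metrics, so sufficiency for $s=\infty$ follows by letting $s\to\infty$.

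Conversely, suppose that $\tau_s$ is a distance. Let $\rho$ be the product distance between $\x,\y\in[n]^{l-1}$. Then \eqref{necessary} reads
\[
\rho+\|(\rho,\Delta(i,m))\|_s\le\|(\rho,\Delta(i,k))\|_s+\|(\rho,\Delta(k,m))\|_s.
\]
For finite $s$, letting $l$ grow makes $\rho$ arbitrarily large. Subtract $2\rho$, multiply by $s\rho^{s-1}$ and let $\rho\to\infty$. We obtain $\Delta(i,m)^s\le\Delta(i,k)^s+\Delta(k,m)^s$. For $s=\infty$ choose $\x,\y$ with $\rho=\max(\Delta(i,k),\Delta(k,m))$. We obtain $\Delta(i,m)\le\rho$.
\end{proof}

\subsection{Unordered sets of measures}
Subsection 2.1 of \cite{Fri} also looks for a cost tensor whose TOT value is a distance between the multisets $\{\bp_1,\ldots,\bp_l\}$ and $\{\bq_1,\ldots,\bq_l\}$. For a permutation $\sigma$ of $[l]$, let $\sigma P$ be $P$ with its columns permuted.

\begin{corollary}
No cost tensor makes $\tau$ a distance on multisets of $l$ probability vectors. On the other hand, $\min_\sigma\tau_s(P,\sigma Q)^{\alpha_s}$ is such a distance for every $\Delta$ and $s$.
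\end{corollary}
\begin{proof}
Suppose that $\tau(P,\sigma P)=0$ for all $\sigma$. Averaging the optimal plans gives $\tau(P,\bar P)\le0$, where every column of $\bar P$ is the mean of the columns of $P$. The multisets of $P$ and $\bar P$ differ unless all columns of $P$ are equal. This proves the first statement. By Theorem \ref{main}, $\tau_s^{\alpha_s}$ is a distance, and the permutations act on it by isometries. The displayed minimum is the quotient distance for this finite group.
\end{proof}

\appendix
\section{An inequality in one variable}\label{app}
\begin{lemma}\label{onevar}
Let $1<s<\infty$, let $g$ be given by \eqref{defg}, and put $\varepsilon=\alpha_s/s$. Then
\[
f(t):=g(t)^\varepsilon+g(1/t)^\varepsilon\ge1\qquad\text{for all }t>0.
\]
\end{lemma}
\begin{proof}
We have $f(t)=f(1/t)$, so let $t>1$. The choice of $\varepsilon$ gives $f(1)=1$, and $f(t)\to1$ as $t\to\infty$.

We first derive a differential equation. Put $w=t(1-\theta)+\theta$. From \eqref{defg} and $t\,\partial_t\phi_t=\phi_t(1-\phi_t)$ we obtain
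\begin{align*}
g(t)&=st^s\int_0^1\theta^{s-1}(1-\theta)^sw^{-s}\,d\theta,\\
g(1/t)&=s\int_0^1\theta^s(1-\theta)^{s-1}w^{-s}\,d\theta,\\
tg'(t)&=s^2t^s\int_0^1\theta^s(1-\theta)^sw^{-s-1}\,d\theta>0.
\end{align*}
The function $\theta^s(1-\theta)^sw^{-s}$ vanishes at $\theta=0$ and $\theta=1$. Integrating its derivative gives, for all $t>0$,
\[
t(t-1)g'(t)=s\big(t^sg(1/t)-g(t)\big).
\]
Comparing this identity at $t$ and at $1/t$ yields
\begin{equation}\label{reflect}
\frac{d}{dt}\,g(1/t)=-t^{1-s}g'(t).
\end{equation}
Let $\rho(t)=t^sg(1/t)/g(t)$. The last two identities say that
\[
t\frac{d}{dt}\log g(t)=s\,\frac{\rho-1}{t-1},\qquad t\frac{d}{dt}\log g(1/t)=-\frac t\rho\cdot s\,\frac{\rho-1}{t-1}.
\]
Consequently
\begin{equation}\label{riccati}
t\,\frac{\rho'}{\rho}=\frac{s}{t-1}\Big(\frac t\rho-\rho\Big),\qquad\rho(1)=1.
\end{equation}

By \eqref{reflect},
\[
f'(t)=\varepsilon g'(t)\big(g(t)^{\varepsilon-1}-t^{1-s}g(1/t)^{\varepsilon-1}\big).
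\]
Since $\varepsilon<\alpha_s<1$, the derivative $f'(t)$ has the same sign as
\[
\psi(t)=\log\rho(t)-\nu\log t,\qquad\text{where }\nu=\frac{1-\alpha_s}{1-\varepsilon}>0.
\]

Suppose that $f$ takes a value less than $1$. Then $\psi$ is negative at some point of $(1,\infty)$ and positive at a later point. As $\psi(1)=0$, there are $1\le u<v<\infty$ such that $\psi(u)=\psi(v)=0$ and $\psi<0$ on $(u,v)$. In particular $\psi'(v)\ge0$. Define
\[
\chi(t)=s\,\frac{t^{1-\nu}-t^\nu}{t-1}-\nu=s\,\frac{\sinh((1-2\nu)z)}{\sinh z}-\nu,\qquad t=e^{2z}.
\]
Equation \eqref{riccati} gives $\chi(v)=v\psi'(v)\ge0$. Since $\nu>0$, this forces $0<1-2\nu<1$. As $z\coth z$ is increasing, $\chi$ is then decreasing on $(1,\infty)$. On $(u,v)$ we have $\rho(t)<t^\nu$, and \eqref{riccati} yields
\[
t\psi'(t)>\chi(t)\ge\chi(v)\ge0.
\]
This contradicts $\psi(u)=\psi(v)$.
\end{proof}

\end{document}
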